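# On the Number of Products in a Generalized Convex Multiplicative Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized convex multiplicative function is a convex function plus a sum of $p$ products of two positive convex functions. This paper asks how small $p$ can be made for a given function on a convex body in $R^n$. If any $p$ is possible, then $p=n$ is. It is shown that for every $n\ge 3$ some product of only three positive convex functions requires $p=n$, and requires $p\ge n-2$ even for approximation within a factor fixed in advance. A corresponding separation holds between products of $k+1$ and of $k$ factors when $n>k$. It is also shown that a function with $p<n$ is convex on some chord through every interior point. These results determine the worst-case $p$ for every product of positive powers of positive convex functions when $n\ge3$: it is $0$, $1$ or $n$.

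**Key words.** Global optimization, convex multiplicative function, low rank nonconvexity, representation of functions, Borsuk–Ulam theorem.

## 1. Introduction

In this paper, we study how many products are needed to write a given function $f$ as a *generalized convex multiplicative function*:

$$f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x)\quad\forall x\in X. \tag{1.1}$$

Here $X\subset R^n$ is a convex body, i.e., a compact convex set with nonempty interior. The functions $g,f_i,g_i:R^n\to R$ are convex and possibly nonsmooth, and $f_i,g_i$ are positive on $X$.

Konno, Kuno and Yajima [3] reduced the minimization of (1.1) to a concave program in $2p$ variables, and found that the computing time grows steeply with $p$. They also noted that a quadratic function of rank $p$ has this form. Since the form is far from unique, it is natural to ask for the least possible $p$, which we denote by $\rho_2(f)$. A first test is the product of three positive convex functions. It can be minimized through a master problem of fixed dimension [5], and its Hessian, where it exists, has at most two negative eigenvalues. One might therefore expect $\rho_2$ to be bounded on such products.

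Measures of nonconvexity have been studied in [4, 13], and approximation schemes for problems of fixed rank in [8, 14]. The closest work known to us is that of Pirani [9] on d.c. decompositions. For $f\in C^2$, he characterizes the least rank of a constant matrix $B\succeq0$ such that $B+\nabla^2f\succeq0$ on $X$, and gives a planar example in which it exceeds the pointwise number of negative eigenvalues. Since $4ab=(a+b)^2-(a-b)^2$, this rank is the least $p$ in (1.1) when all factors are *affine*. It does not bound $\rho_2$ from below: one product of two convex quadratics can require $n/2$ affine products (Section 3.4). For arbitrary convex factors, we know of no earlier lower bound beyond the count of negative eigenvalues.

Section 2 shows that $\rho_2(f)\le n$ whenever $\rho_2(f)$ is finite, and derives a maximum principle. Section 3 contains the main result: for $n\ge3$, a product of three positive convex functions can have $\rho_2=n$. We prove it for $k+1$ factors against $k$ factors. In Section 4, we show that $\rho_2(f)<n$ forces $f$ to be convex on a chord through each interior point. It follows that one negative eigenvalue can already require $n$ products. In Section 5, we turn to arbitrary continuous functions of several convex functions. Except possibly at one critical tolerance, the number of products needed to approximate them in the worst case is either bounded or linear in $n$.

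## 2. Restriction of the Function to a Subspace of Codimension *r*

Let us allow longer products. A *representation* of $f:X\to R$ is an identity

$$f(x)=g(x)+\sum_{i=1}^p\prod_{j=1}^{k_i}f_{ij}(x)\quad\forall x\in X, \tag{2.1}$$

where $k_i\ge2$, the functions $g,f_{ij}:R^n\to R$ are convex, and $f_{ij}>0$ on $X$. It has *degree at most $k$* if every $k_i\le k$. Its *rank* is

$$r=\sum_{i=1}^p(k_i-1)\ \ge p. \tag{2.2}$$

The rank counts the free parameters in reductions of the type used in [3, 5], because for positive $u_j$

$$\prod_{j=1}^k u_j=\min\Big\{\frac1k\sum_{j=1}^k\zeta_ju_j^k\ \Big|\ \prod_{j=1}^k\zeta_j=1,\ \zeta>0\Big\}.$$

Let $\rho_k(f)$ be the least rank of a representation of degree at most $k$, or $\infty$ if there is none. Define $\rho_\infty(f)$ in the same way with no bound on the degree. Then $\rho_2\ge\rho_3\ge\cdots\ge\rho_\infty$, and $\rho_2$ is the number introduced in Section 1.

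These numbers are invariant under affine changes of variables. In Sections 2–4 we therefore assume that $X$ contains the unit ball centered at the origin. The norm is Euclidean throughout.

The representable functions are the Lipschitz functions that are weakly convex in the sense of [15]:

**PROPOSITION 2.1.** *The following are equivalent:*

(i) $\rho_\infty(f)<\infty$;

(ii) $f+\mu\|\cdot\|^2$ *is Lipschitz and convex on $X$ for some $\mu>0$;*

(iii) $\rho_2(f)\le n$.

*They hold if $f=\prod_jh_j^{\alpha_j}$, where the $\alpha_j$ are positive and the $h_j:R^n\to R$ are convex and positive on $X$.*

*Proof.* First let $f=\prod_jh_j^{\alpha_j}$. On $X$ the $h_j$ are Lipschitz and bounded away from zero. Hence $f$ is Lipschitz, and Taylor's formula for $\prod_j u_j^{\alpha_j}$ gives a constant $\mu$ with

$$f(x)\ge f(y)+\sum_j\frac{\alpha_jf(y)}{h_j(y)}\,(h_j(x)-h_j(y))-\mu\|x-y\|^2\quad\forall x,y\in X.$$

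Equality holds at $y=x$. Thus $f+\mu\|\cdot\|^2$ is a pointwise maximum of convex functions, and (ii) holds. Summing over the terms of (2.1) shows that (i) implies (ii).

Assume (ii), and take $M>\max_{x\in X}\|x\|$. Then

$$f(x)=\big[f(x)+\mu\|x\|^2-n\mu M^2\big]+\sum_{i=1}^n\mu(M+x_i)(M-x_i). \tag{2.3}$$

A Lipschitz convex function on $X$ extends to a convex function on $R^n$, so (iii) follows. Clearly (iii) implies (i). □

For a representation (2.1) and a point $y\in X$, choose subgradients $a_{ij}\in\partial f_{ij}(y)$ and let

$$E(y)=\{z\in R^n\mid a_{ij}^tz=0,\ \ i=1,\dots,p,\ \ j=1,\dots,k_i-1\}. \tag{2.4}$$

Note that $\dim E(y)\ge n-r$. The next lemma shows that the cancellation between terms exploited in (2.3) is not available on $y+E(y)$. Simplifying products by restriction to a subspace is a familiar device for sums of products of linear forms [12]. We write $\partial\Delta$ for the relative boundary of a simplex $\Delta$.

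**LEMMA 2.2.** *Suppose that (2.1) has degree at most $k$, and let $Y=(y+E(y))\cap X$. There is an affine function $l$ such that $l(y)=f(y)$ and $l\le f$ on $Y$, and such that*

$$f(c)-l(c)\le(p+1)\max_{x\in\partial\Delta}\,[f(x)-l(x)] \tag{2.5}$$

*for every $k$-dimensional simplex $\Delta\subset Y$ and every $c\in\Delta$.*

*Proof.* Let

$$\pi_i=\prod_{j<k_i}f_{ij},\qquad \gamma=g+\sum_{i=1}^p\pi_i(y)f_{ik_i},\qquad P_i=(\pi_i-\pi_i(y))f_{ik_i}.$$

The function $\gamma$ is convex and $\gamma(y)=f(y)$. Let $l$ be an affine function supporting $\gamma$ at $y$. For $j<k_i$, the subgradient inequality gives $f_{ij}\ge f_{ij}(y)>0$ on $Y$. Hence

$$f-l=(\gamma-l)+P_1+\cdots+P_p$$

is a sum of $p+1$ functions that are nonnegative on $Y$. In particular, each of them is at most $f-l$ there. It remains to show that each attains its maximum over $\Delta$ on $\partial\Delta$.

This is clear for the convex function $\gamma-l$. For $P_i$, take $c\in\Delta$ and $b_j\in\partial f_{ij}(c)$. Since $k_i-1<k$, there is a direction $d\ne0$ parallel to $\Delta$ with $b_j^td=0$ for all $j<k_i$. Changing its sign if necessary, we also have $b_{k_i}^td\ge0$. The ray from $c$ in direction $d$ meets $\partial\Delta$ at some point $x$. Then $f_{ij}(x)\ge f_{ij}(c)$ for every $j$, and so $P_i(x)\ge P_i(c)$. □

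**COROLLARY 2.3.** *If $f$ is twice differentiable at an interior point $y$ of $X$, then $\nabla^2f(y)$ has at most $\rho_\infty(f)$ negative eigenvalues. If $f$ is quadratic, then every $\rho_k(f)$ equals the number of negative eigenvalues.*

*Proof.* By Lemma 2.2, $\nabla^2f(y)$ is positive semidefinite on $E(y)$. For a quadratic function, write each negative square of its diagonal form as one product plus a constant, as in (2.3). □

**LEMMA 2.4.** *If $f$ is differentiable at an interior point $y$ of $X$, then so is every factor $f_{ij}$ in (2.1).*

*Proof.* Fix a direction $d$ and write $\omega(u)=u'(y;d)+u'(y;-d)$. For convex $u$, this is the length of the interval $\{a^td\mid a\in\partial u(y)\}$. The product rule gives

$$0=\omega(f)=\omega(g)+\sum_{i,j}\Big(\prod_{j'\ne j}f_{ij'}(y)\Big)\omega(f_{ij}).$$

Hence $\omega(f_{ij})=0$ for every $d$, and $\partial f_{ij}(y)$ is a single point. □

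## 3. A Lower Bound for the Product of Several Convex Functions

We now state the main result. The case of chief interest is $k=2$ and $\alpha_0=\alpha_1=\alpha_2=1$.

**THEOREM 3.1.** *Let $k\ge2$, $n\ge k+1$, $\kappa\ge1$ and $\alpha_0,\dots,\alpha_k>0$. There exist convex functions $h_0,\dots,h_k:R^n\to[1,\infty)$ such that $f=\prod_{j=0}^kh_j^{\alpha_j}$ satisfies:*

(a) $\rho_k(f)=n$;

(b) $\rho_k(\tilde f)\ge n-k$ *for every function $\tilde f$ with $f\le\tilde f\le\kappa f$ on $X$.*

The functions $h_j$ are built from affine pieces on a sequence of scales shrinking to the origin. Finitely many outer scales force $\dim E(0)\le k$, which gives (b). The inner scales then exclude every subspace of dimension at most $k$, which gives (a).

### 3.1. CONSTRUCTION OF THE FACTORS

A *frame* is an ordered set of $k+1$ orthonormal vectors in $R^n$. Let $T=\binom n{k+1}$. Choose frames $(v_{s0},\dots,v_{sk})$, $s=1,2,\dots$, with two properties. The first $T$ of them run through all sets of $k+1$ coordinate unit vectors, and every frame is the limit of a subsequence.

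Let

$$A=\sum_j\alpha_j,\qquad \underline\alpha=\min_j\alpha_j,\qquad \beta=2(k+1)\sqrt n,$$

and fix $\theta\in(0,1)$ so small that

$$(2n+1)\,\kappa\,(k+2)^A\,\theta^{\underline\alpha}\le1. \tag{3.1}$$

For $s\ge1$ and $j=0,\dots,k$, define

$$H_s=(\beta^2/\theta)^{T+1-s},\qquad \varphi_{sj}(x)=H_s(\beta^sv_{sj}^tx-1), \tag{3.2}$$

$$h_j(x)=1+\max\Big\{0,\ \sup_{s\ge1}\varphi_{sj}(x)\Big\}. \tag{3.3}$$

The slopes $\beta^sH_s$ decrease geometrically with ratio $\theta/\beta$. Hence each $h_j$ is finite and convex on $R^n$.

**LEMMA 3.2.** *If $\|x\|\le\beta^{1-s}$, then*

$$1+\varphi_{sj}(x)\le h_j(x)\le1+\max\{\varphi_{sj}(x),\ \theta H_s\}. \tag{3.4}$$

*Moreover, $f$ is differentiable at the origin.*

*Proof.* For $\sigma<s$ we have $\beta^\sigma\|x\|\le1$, so that $\varphi_{\sigma j}(x)\le0$. For $\sigma>s$ we have

$$\varphi_{\sigma j}(x)\le\beta^{s+1}H_{s+1}\|x\|\le\beta^2H_{s+1}=\theta H_s.$$

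This proves (3.4). On the same ball we also have $0\le h_j(x)-1\le\beta^sH_s\|x\|$. Since $\beta^sH_s\to0$, each $h_j$ has zero gradient at the origin. □

### 3.2. THE OUTER SCALES

**LEMMA 3.3.** *Let $f\le\tilde f\le\kappa f$ on $X$. For every representation of $\tilde f$ of degree at most $k$ with $p\le n-1$ products, we have $\dim E(0)\le k$.*

*Proof.* Assume that $E(0)$ contains a subspace $W$ of dimension $k+1$. Let the columns of a matrix $B$ form a basis of $W$, and let $B_0$ be a square submatrix of order $k+1$ with the largest absolute determinant. By Cramer's rule, all entries of $BB_0^{-1}$ lie in $[-1,1]$. The rows of $B_0$ correspond to a frame with some index $s\le T$. Hence the columns $w_0,\dots,w_k\in W$ of $BB_0^{-1}$, suitably ordered, satisfy

$$\|w_j\|\le\sqrt n,\qquad v_{sj}^tw_j=1,\qquad v_{si}^tw_j=0\quad(i\ne j).$$

Define a $k$-dimensional simplex by

$$x(\xi)=\beta^{-s}\sum_{j=0}^k(1+\xi_j)w_j,\qquad \Delta=\Big\{x(\xi)\ \Big|\ \xi\ge0,\ \sum_j\xi_j=k+1\Big\}.$$

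Its points have norm at most $2(k+1)\sqrt n\,\beta^{-s}=\beta^{1-s}\le1$. Thus $\Delta$ and $-\Delta$ lie in $E(0)\cap X$, and (3.4) applies on both. For $x(\xi)\in\Delta$ we have

$$\varphi_{sj}(x(\xi))=H_s\xi_j,\qquad \varphi_{sj}(-x(\xi))<0.$$

At the center $c=x(1,\dots,1)$, it follows that $\tilde f(c)\ge f(c)>H_s^A$.

Since $s\le T$, we have $\theta H_s\ge1$. At any point of $\partial\Delta$ or of $-\partial\Delta$, every $h_j$ is therefore at most $(k+2)H_s$, and at least one is at most $1+\theta H_s\le\theta(k+2)H_s$. Consequently,

$$\tilde f\le M:=\kappa\,\theta^{\underline\alpha}(k+2)^AH_s^A\quad\text{on }\partial\Delta\cup(-\partial\Delta).$$

Let $l$ be given by Lemma 2.2 for $\tilde f$ at $y=0$. Then $l\le M$ on these two sets, and hence $l(c)\le M$. Since $l(0)=\tilde f(0)>0$, we also have

$$l(x)=2l(0)-l(-x)\ge-M\quad\forall x\in\partial\Delta.$$

Now (2.5) and (3.1) yield

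$$H_s^A<\tilde f(c)\le M+2(p+1)M\le(2n+1)M\le H_s^A,$$

a contradiction. □

*Proof of Theorem 3.1(b).* A representation of degree at most $k$ and rank $r\le n-k-1$ would have $p\le n-1$ and $\dim E(0)\ge k+1$, contrary to Lemma 3.3. □

Only the scales $s\le T$ were used here. Thus (b) also holds for the polyhedral functions obtained by restricting (3.3) to $s\le T$.

### 3.3. THE INNER SCALES

*Proof of Theorem 3.1(a).* Proposition 2.1 gives $\rho_k(f)\le n$. Assume that $f$ has a representation of degree at most $k$ and rank $r\le n-1$. By Lemmas 3.2 and 2.4, its factors are differentiable at the origin, so $E(0)$ is determined by their gradients. By Lemma 3.3, $E(0)$ lies in a $k$-dimensional subspace $L$. Since $n\ge k+1$, there is a frame $(v_0,\dots,v_k)$ such that

$$L=\Big\{\sum_jz_jv_j\ \Big|\ \sum_j\alpha_jz_j=0\Big\}. \tag{3.5}$$

From now on let $s\to\infty$ along a subsequence on which $v_{sj}\to v_j$ for every $j$.

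Let $y_s=2\beta^{-s}\sum_jv_{sj}$. Then $\|y_s\|<\beta^{1-s}$ and $\varphi_{sj}(y_s)=H_s>\theta H_s$. By (3.4), $h_j=1+\varphi_{sj}$ in a neighborhood of $y_s$. For every direction $d$ and small $|\tau|$, we thus have

$$f(y_s+\tau d)=(1+H_s)^A\prod_{j=0}^k\big(1+\tau\lambda_s\,v_{sj}^td\big)^{\alpha_j},\qquad \lambda_s=\frac{\beta^sH_s}{1+H_s}. \tag{3.6}$$

Since $r\le n-1$, the subspace $E(y_s)$ contains a unit vector $d_s$. By Lemma 2.2, $f$ has an affine support at $y_s$ along this direction. The second derivative of (3.6) at $\tau=0$ is therefore nonnegative for $d=d_s$, that is,

$$\Big(\sum_j\alpha_j\,v_{sj}^td_s\Big)^2\ge\sum_j\alpha_j\,(v_{sj}^td_s)^2. \tag{3.7}$$

We may assume that $d_s$ converges to a unit vector $d$. If a convex function is differentiable at a point, its subgradients at points converging to that point converge to its gradient (Corollary 24.5.1 of [11]). Since $y_s\to0$, it follows from (2.4) that $d\in E(0)\subset L$. By (3.5), the left-hand side of (3.7) tends to zero, while the right-hand side tends to a limit of at least $\underline\alpha>0$. This is a contradiction. □

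When all exponents equal one, $f$ is itself a representation of rank $k$. Lowering the permitted number of factors from $k+1$ to $k$ thus raises the rank from at most $k$ to $n$. The number of products can also be given exactly.

**COROLLARY 3.4.** *For the function $f$ of Theorem 3.1, the least number of products in a representation of degree at most $k$ is $\lceil n/(k-1)\rceil$. No representable function on $X$ needs more.*

*Proof.* The lower bound follows from $p(k-1)\ge r\ge n$.

For the upper bound, divide the coordinates into $\lceil n/(k-1)\rceil$ blocks of size at most $k-1$. For a block $J$ and small $\delta>0$, the function

$$\Big(1-\delta\sum_{i\in J}x_i\Big)\prod_{i\in J}(1+\delta x_i)$$

is a product of at most $k$ affine functions positive on $X$. Its Hessian in the variables of $J$ is $-\delta^2(I+ee^t)+O(\delta^3)$ uniformly on $X$, where $e=(1,\dots,1)^t$. The sum of these products is therefore strongly concave on $X$. By Proposition 2.1, subtracting a large multiple of it from any representable function leaves a Lipschitz convex function. □

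We do not know whether (a) can be achieved with polyhedral or polynomial factors for every $n$.

### 3.4. NUMERICAL EXAMPLE

A lower bound linear in $n$ already holds for a simple polynomial. Let $n=3m$ and $x=(x^1,x^2,x^3)$ with $x^j\in R^m$. On the ball $X$ of radius $a=10\sqrt m$, consider

$$f(x)=(1+\|x^1\|^2)(1+\|x^2\|^2)(1+\|x^3\|^2). \tag{3.8}$$

We claim that $\rho_2(f)\ge m$.

If (1.1) holds with $p\le m-1$, then $E(0)$ contains a unit vector $w_j$ supported on the $j$th block, for each $j=1,2,3$. Since $\nabla f(0)=0$, the function $l$ of Lemma 2.2 equals $1$ on $E(0)$. Take the triangle with vertices $aw_1,aw_2,aw_3$. At its centroid $f-1>a^6/729$, while on its boundary $f-1\le a^2+a^4/16\le a^4/8$. Then (2.5) gives $a^2<729m/8<100m$, a contradiction.

Now delete the third block and the third factor. The resulting function of $2m$ variables has $\rho_2\le1$, but it needs at least $m$ products of affine functions. Indeed, with $p<m$ affine products it would be convex on all lines parallel to $E(0)$, and $E(0)$ would contain $w_1$ and $w_2$ as above. However, at the point $(2+\tau)w_1+(2-\tau)w_2$ its value is $25-6\tau^2+\tau^4$, which is not convex near $\tau=0$.

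## 4. Convex Chords

We next give a second obstruction, which applies to products of any length. The argument is of ham-sandwich type. It uses the Borsuk–Ulam theorem [6]: any $n-1$ continuous odd real functions on the unit sphere of $R^n$ have a common zero. A *chord* is the intersection of $X$ with a line.

**THEOREM 4.1.** *If $\rho_\infty(f)<n$, then through every interior point of $X$ there is a chord on which $f$ is convex.*

*Proof.* Suppose first that two positive continuous convex functions on an interval have a common minimizer. On each side of it they are monotone in the same direction, so their product is convex there (Exercise 3.32 of [1]). The product is nonincreasing on the left and nondecreasing on the right. Hence it is convex on the whole interval and has the same minimizer. By induction, this holds for any number of factors.

Take the given point as the origin, and let (2.1) have rank $r<n$. For $\eta>0$, replace each $f_{ij}$ by $f_{ij}+\eta\|\cdot\|^2$, and call the resulting function $f^\eta$. For a unit vector $d$, let $\tau_{ij}(d)$ be the unique minimizer of $f_{ij}(\tau d)+\eta\tau^2$ over $\{\tau\mid\tau d\in X\}$. The endpoints of this interval depend continuously on $d$. Hence $\tau_{ij}$ is continuous, and it is clearly odd.

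The $r$ functions $\tau_{ij}-\tau_{ik_i}$ $(j<k_i)$ therefore have a common zero $d_\eta$. On the corresponding chord, the factors of each product have a common minimizer, so $f^\eta$ is convex there. Let $\eta\to0$ along a sequence on which $d_\eta$ converges. Since $f^\eta\to f$ uniformly and $f$ is continuous, $f$ is convex on the limiting chord. □

**COROLLARY 4.2.** *Let $X$ be the ball of radius $a$ and let $f(x)=\phi(\|x\|)$. Suppose that for some $b,c\in[0,a]$,*

$$\phi\Big(\frac{b+c}2\Big)-\frac{\phi(b)+\phi(c)}2=2\epsilon>0.$$

*Then $\rho_\infty(\tilde f)\ge n$ for every $\tilde f$ with $|\tilde f-f|<\epsilon$ on $X$.*

*Proof.* The function $\tilde f$ violates the midpoint inequality on every chord through the origin. □

For example, $\log(1+\|x\|^2)$ on the ball of radius $2$ has $\rho_k=n$ for every $k$. Its Hessian has at most one negative eigenvalue at each point, so the bound of Corollary 2.3 is as far from the truth as it can be for a nonconvex smooth function. Note also that the tolerance $\epsilon$ does not depend on $n$.

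Theorems 3.1 and 4.1 together settle the worst case for all products of positive powers.

**THEOREM 4.3.** *Let $n\ge3$ and $\alpha_1,\dots,\alpha_q>0$. As $h_1,\dots,h_q$ range over the convex functions on $R^n$ that are positive on $X$,*

$$\max\ \rho_2\Big(\prod_{j=1}^qh_j^{\alpha_j}\Big)=\begin{cases}0&\text{if } q=1 \text{ and } \alpha_1\ge1,\\ 1&\text{if } q=2 \text{ and } \alpha_1,\alpha_2\ge1,\\ n&\text{otherwise.}\end{cases}$$

*Proof.* For $\alpha\ge1$ and convex $h$, the function $(\max\{h,0\})^\alpha$ is convex. This gives the upper bounds $0$ and $1$. The latter is attained by $h_1=M+x_1/\alpha_1$ and $h_2=M-x_1/\alpha_2$ with $M$ large, since the product then has a negative second derivative at the origin.

Proposition 2.1 gives the upper bound $n$ in all cases. If $q\ge3$, it is attained by Theorem 3.1 with $k=2$, the remaining factors being $1$. If some $\alpha_j<1$, take $h_j=1+\|x\|$ and the other factors equal to $1$. The product is not convex on any chord through the origin, so Theorem 4.1 applies. □

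## 5. Some Extensions

Let us replace the product by an arbitrary continuous function $\Phi$ on $C=[0,1]^q$. We consider the compositions $\Phi(h_1,\dots,h_q)$, where the $h_j:R^n\to R$ are convex and map $X$ into $[0,1]$.

There is one evident way to obtain a number of products independent of $n$. Call

$$\Psi=G+\sum_{i=1}^pF_iG_i \tag{5.1}$$

a *monotone form* if $G,F_i,G_i:R^q\to R$ are convex and nondecreasing in each argument, and $F_i,G_i>0$ on $C$. Substituting the $h_j$ into (5.1) gives a function of the form (1.1). We shall show that, in the worst case, no method with $o(n)$ products approximates better as $n\to\infty$.

Let $X_m\subset R^{qm}$ be the product of $q$ unit balls of $R^m$, and let

$$\Phi_m(x^1,\dots,x^q)=\Phi(\|x^1\|,\dots,\|x^q\|).$$

**LEMMA 5.1.** *Let $\Gamma\subset C$ be finite. Suppose that $|\tilde f-\Phi_m|\le\epsilon$ on $X_m$ and that $m>(2^q-1)|\Gamma|\,\rho_2(\tilde f)$. Then some monotone form $\Psi$ satisfies $|\Psi-\Phi|\le\epsilon$ on $\Gamma$.*

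*Proof.* Write $\tilde f=g+\sum_{i=1}^pf_ig_i$ with $p=\rho_2(\tilde f)$. For a $q$-tuple $w=(w^1,\dots,w^q)$ of unit vectors in $R^m$, a sign vector $\sigma\in\{-1,1\}^q$ and $\xi\in R^q$, let

$$x(\sigma,\xi,w)=(\sigma_1\xi_1w^1,\dots,\sigma_q\xi_qw^q).$$

For each $i$, each $\xi\in\Gamma$ and each nonempty $J\subset\{1,\dots,q\}$, consider the continuous function

$$w\mapsto\sum_\sigma\Big(\prod_{j\in J}\sigma_j\Big)f_i(x(\sigma,\xi,w)). \tag{5.2}$$

It is odd in $w^j$ for $j\in J$ and even in the other $w^j$. There are $D=(2^q-1)|\Gamma|p<m$ such functions.

They have a common zero, by the standard argument for products of spheres (cf. [2, 10]). Indeed, they form a section of a sum of $D$ line bundles over $(RP^{m-1})^q$, whose mod 2 cohomology ring is $\mathbb F_2[z_1,\dots,z_q]/(z_1^m,\dots,z_q^m)$. The top Stiefel–Whitney class of this sum is a product of $D$ nonzero linear forms $\sum_{j\in J}z_j$, and it is nonzero because $D<m$. A bundle with nonzero top class has no nowhere-vanishing section [7].

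Fix a common zero $w$. The numbers (5.2) are, up to a constant factor, the nonconstant Fourier coefficients of $\sigma\mapsto f_i(x(\sigma,\xi,w))$. Hence this function of $\sigma$ is constant for each $i$ and each $\xi\in\Gamma$.

For a convex function $u$ on $R^{qm}$, the average $2^{-q}\sum_\sigma u(x(\sigma,\xi,w))$ is convex in $\xi$ and even in each $\xi_j$. It is therefore nondecreasing in each argument on $\{\xi\ge0\}$. Replacing each $\xi_j$ by $\max\{\xi_j,0\}$ gives a convex nondecreasing function $\bar u$ on $R^q$.

Now $\Psi=\bar g+\sum_i\bar f_i\bar g_i$ is a monotone form. For $\xi\in\Gamma$, the choice of $w$ makes $\Psi(\xi)$ equal to the average of $\tilde f(x(\sigma,\xi,w))$ over $\sigma$. Each of these values is within $\epsilon$ of $\Phi(\xi)$. □

Let $\epsilon^*$ be the infimum of $\max_C|\Phi-\Psi|$ over all monotone forms $\Psi$.

**THEOREM 5.2.** (a) *If $\epsilon>\epsilon^*$, there is a number $p$, independent of $n$, $X$ and the $h_j$, such that $\Phi(h_1,\dots,h_q)$ is within $\epsilon$ on $X$ of a function with $\rho_2\le p$.*

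(b) *If $0\le\epsilon<\epsilon^*$, there is a constant $c>0$, independent of $m$, such that $\rho_2(\tilde f)\ge cm$ whenever $|\tilde f-\Phi_m|\le\epsilon$ on $X_m$.*

*Proof.* Part (a) follows by substitution into a monotone form.

For (b), divide $C$ into equal small cubes, on each of which $\Phi$ oscillates by less than $\epsilon^*-\epsilon$. Let $\Gamma$ be the set of their vertices, and let $1/c=(2^q-1)|\Gamma|$. If $\rho_2(\tilde f)<cm$, take $\Psi$ from Lemma 5.1. For $\xi$ in a small cube with lowest vertex $\xi^-$ and highest vertex $\xi^+$, monotonicity gives

$$\Phi(\xi^-)-\epsilon\le\Psi(\xi)\le\Phi(\xi^+)+\epsilon.$$

Hence $\max_C|\Phi-\Psi|<\epsilon^*$, which is impossible. □

For $\epsilon>0$ the linear order in (b) is best possible, since $\Phi_m$ can be approximated by a polynomial, and a polynomial has $\rho_2\le qm$ by Proposition 2.1.

Finally, the factors used in Section 3 vary over a wide range. Lemma 5.1 shows that a linear lower bound persists when the factors are arbitrarily close to constants.

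**COROLLARY 5.3.** *For every $\delta>0$, the function $\prod_{j=1}^3(1+\delta\|x^j\|)$ on $X_m$ has $\rho_2\ge m/189$.*

*Proof.* Assume the contrary. Apply Lemma 5.1 with $q=3$, $\epsilon=0$, $\Gamma=\{0,\frac12,1\}^3$ and $\Phi(\xi)=\prod_j(1+\delta\xi_j)$. We obtain a monotone form (5.1) that equals $\Phi$ on $\Gamma$.

Let $a,b,c$ be consecutive points of $\Gamma$ on a line parallel to a coordinate axis, and write $Su=u(a)-2u(b)+u(c)$. Then

$$S(F_iG_i)=F_i(b)\,SG_i+G_i(b)\,SF_i+\sum_{z\in\{a,c\}}(F_i(z)-F_i(b))(G_i(z)-G_i(b)).$$

All terms on the right are nonnegative, and so is $SG$. Since $S\Phi=0$ and the factors are positive, we have $SG=SF_i=SG_i=0$ on every such line. Thus the value of each of $G,F_i,G_i$ at the center of $C$ is the mean of its values at the eight vertices.

A convex function with this property is affine on $C$. Indeed, after we subtract an affine support at the center, it is nonnegative and vanishes at all vertices. Hence $\Psi$ is a polynomial of degree at most two on $C$, and its mixed third difference over the vertices is zero. The same difference of $\Phi$ is $\delta^3$, a contradiction. □
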